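# Control with Partially Observable Confounded Data: Logged Actions and Costs Give Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear quadratic control with a confounded offline dataset. The dataset records actions and costs, but part or all of the state is missing. The behavior policy is unknown and cannot be queried. Under overlap and controllability conditions, we prove that the distribution of the data determines the system exactly up to a rotation of the hidden coordinates, even for nonlinear, history-dependent behavior policies. We then characterize when this lowers the optimal regret from $\sqrt T$ to $O(\log T)$, and show that it always does when the transition matrix is invertible. For $N$ samples from a linear behavior policy satisfying a checkable rank condition, we obtain regret $O(\log T+\min\{\sqrt T,T/N\})$ and a matching lower bound. For general behavior policies, polynomially many samples give logarithmic regret on almost every system.

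## 1 Introduction

Controlled systems often come with long records of past operation, and these records are often incomplete. Tennenholtz, Shalit, Mannor and Efroni (2021) asked what such a record is worth to a learner who will see the full state from now on. They considered linear contextual bandits in which $L$ of $d$ features were recorded. They replaced regret $d\sqrt T$ by $(d-L)\sqrt T$, up to factors depending on the number of arms and the behavior policy. Their method assumes infinite data and extra information about the behavior policy, such as queries to it. They left open whether that information is needed, and whether the approach extends to reinforcement learning.

We address both questions in the linear quadratic regulator (LQR), the basic linear model of reinforcement learning. Without data its optimal regret is of order $\sqrt T$ (Simchowitz and Foster, 2020). Our main finding is the following: **in a dynamical system, confounded data can make regret logarithmic, even if no state was recorded and the behavior policy is unknown.**

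**Process Control.** Suppose a plant has archived its actuator commands and a scalar quadratic performance index, but not its sensor readings. The commands came from operators who saw those readings, so their association with later performance is confounded. A new controller will have all the sensors. We ask how much experimentation the archive can save it.

Our contributions are as follows.

- We determine exactly what the data identify, namely the system up to a rotation of its hidden coordinates (Theorem 1).
- We show that when the transition matrix is invertible, resolving this rotation costs only logarithmic regret. For singular matrices, a linear-algebraic test decides between $O(\log T)$ and $\sqrt T$ (Theorem 3).
- We give finite-data bounds (Theorem 4) and lower bounds (Theorem 5). For static linear behavior policies they match. Deleting every state from the data and concealing the policy then costs only a constant factor and an additive $\log T$ (Corollary 1).

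## 2 Problem Setting

**Notations.** We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices. The pseudoinverse of $M$ is $M^\dagger$, and $a\wedge b=\min\{a,b\}$. A rotation means any orthogonal matrix. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, may depend on the system, the data-generating process and the gain $K_0$ below, but never on $T$ or $N$.

**Setup.** A system is a triple $\theta=(A,B,W)$ with $W\succ0$. Its state $x_t\in\mathbb R^d$, action $u_t\in\mathbb R^m$ and cost satisfy

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad c_t=|x_t|^2+u_t^\top Ru_t .$$

Here $w_t\sim\mathcal N(0,W)$ is independent of $(x_s,u_s)_{s\le t}$, and $R\succ0$ is known. We split $x=(x^{\rm o},x^{\rm h})$ into $L$ observed and $d-L$ hidden coordinates, where $0\le L<d$. A known state cost $Q\succ0$ reduces to the identity by a block triangular change of coordinates that preserves what is observed. All conditions below refer to these normalized coordinates.

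The learner does not know $\theta$ but is given a gain $K_0$ with $A+BK_0$ stable. It starts at $x_0=0$, sees the full state, and acts for $T\ge2$ steps.

Let $P\succeq I$ be the stabilizing solution of the Riccati equation. Put $H=R+B^\top PB$, let $K=K(\theta)=-H^{-1}B^\top PA$ be the optimal gain, and let $F=A+BK$. It is standard that $F$ is stable, that $P$ and $K$ are smooth on the open set of stabilizable pairs $(A,B)$, and that

$$P=I+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0.\tag{1}$$

The regret is $\mathrm{Regret}(T)=\mathbb E\sum_{t<T}c_t-T\operatorname{tr}(PW)$.

The offline data consist of $N$ independent episodes $(x_t^{\rm o},u_t,c_t)_{t=0}^{d+2}$ of the same system, independent of the online noise. Their initial state has an arbitrary unknown law. Their actions come from an unknown behavior policy $\pi_b$, which may depend on the entire history of full states and actions. The data reveal $q_t=|x_t|^2=c_t-u_t^\top Ru_t$. By $N=\infty$ we mean that the learner knows the law of a recorded episode.

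**Assumption 1 (Overlap).** For every $t$, every $r>0$ and every nonempty open set $\mathcal O\subset\mathbb R^m$, there is $\beta>0$ such that

$$\mathbb P(u_t\in\mathcal O\mid x_{0:t},u_{0:t-1})\ge\beta\qquad\text{almost surely on }\{|x_t|\le r\}.$$

The learner need not know $\beta$. The assumption holds, for example, for any locally bounded state feedback plus nondegenerate Gaussian noise. Some such assumption is needed: under $u_t=K_bx_t$, even complete data reveal $(A,B)$ only through $A+BK_b$.

## 3 From Confounded Data to Rotational Side Information

Let $\mathcal G$ be the group of orthogonal matrices of the form $\operatorname{diag}(I_L,O^{\rm h})$. It acts on systems by

$$O\cdot\theta=(OAO^\top,\;OB,\;OWO^\top).$$

Rotating the hidden coordinates changes nothing that is recorded. Our first main result says that this is the only ambiguity.

**Theorem 1 (Identification up to rotation).** *Let $\pi_b$ satisfy Assumption 1, and let $(AW^{-1},B)$ be controllable. A system $\theta'$ generates the same law of recorded episodes, under some initial law and some policy satisfying Assumption 1, if and only if $\theta'\in\mathcal G\cdot\theta$.*

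The controllability condition holds for almost every system. For isotropic noise it is ordinary controllability of $(A,B)$.

The proof, in Appendix B, steers the hidden state by selecting episodes. Conditioning on a tiny $q_t$ places $x_t$ at the origin. Conditioning further on a large action $su$ makes $x_{t+1}$ Gaussian with mean $sBu$. Now keep only the episodes in which $|x_{t+1}|$ nevertheless stays below a fixed radius. As $s\to\infty$, the state concentrates at the single boundary point in the direction $W^{-1}Bu$.

Overlap prevents the behavior policy from undoing this concentration, so the construction can be repeated. At each state reached in this way we can try every action without confounding. The resulting costs reveal the Gram matrix of a controllability matrix.

## 4 Linear Quadratic Control with Side Information

Playing $K$ reveals $F$ and $W$, but does not separate $A$ from $B$. Side information is useful if it supplies what is still needed to determine $K$. We encode it as a penalty $\ell\ge0$ on triples $\theta'=(A',B',W')$, with $\ell(\theta)=0$. We call $\ell$ *sufficient* if there are $\kappa\ge1$ and $\rho_0>0$ such that

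$$\|K(\theta')-K\|\le\kappa\big(\|A'+B'K-F\|+\|W'-W\|+\ell(\theta')\big)\quad\text{whenever }\|\theta'-\theta\|\le\rho_0.\tag{2}$$

The learner holds a continuous approximation $\hat\ell$ computed from the data.

> **Algorithm 1: Certainty Equivalence with Side Information**
>
> **Input:** $T$, $K_0$, $\hat\ell$, and $\alpha\ge1$.
>
> 1. For $n_0=\lceil\alpha\log T\rceil$ steps, play $u_t=K_0x_t+\xi_t$ with independent $\xi_t\sim\mathcal N(0,I)$.
> 2. Regress $x_{t+1}$ on $(x_t,u_t)$. Let $\theta_1$ consist of the coefficients and the residual covariance. Let $\mathcal B$ be the closed ball of radius $\rho=\alpha^{-1/3}$ around $\theta_1$.
> 3. For $j=1,2,\dots$, play $u_t=K_jx_t$ with $K_j=K(\theta_j)$ for $2^j$ steps. Regress $x_{t+1}$ on $x_t$ over these steps, obtaining a coefficient $\hat F_j$ and a residual covariance $\hat W_j$. Set
> $$\theta_{j+1}\in\arg\min_{\theta'\in\mathcal B}\ \|A'+B'K_j-\hat F_j\|+\|W'-\hat W_j\|+\hat\ell(\theta').$$
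>
> **Safeguard:** if during Step 3 $K_j$ is undefined, $\|K_j\|>T$, or $|x_t|>T$, play $u_t=K_0x_t$ from then on.

**Theorem 2.** *Let $\ell$ be sufficient and let $\varepsilon=\sup|\hat\ell-\ell|$. There are constants $\alpha_0$ and $C$ such that, for all $\alpha\ge\alpha_0$, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le C\big(\alpha\log T+T\,\mathbb E[\varepsilon^2\wedge1]\big).$$

*The variant that ignores the data, takes $n_0=\lceil\sqrt T\rceil$, and keeps $\theta_j=\theta_1$ has regret $O(\sqrt T)$.*

The proof is in Appendix C. From now on $\alpha\ge\alpha_0$ is a fixed constant. A learner who knows no bound on $\alpha_0$ can let $\alpha$ grow arbitrarily slowly with $T$, and pays that factor on the logarithmic term.

## 5 Deconfounding without the Behavior Policy

Let $\mathfrak g$ be the Lie algebra of $\mathcal G$, that is, the skew-symmetric matrices supported on the hidden block. For $X\in\mathfrak g$, move along $e^{sX}\cdot\theta$. At $s=0$, the closed loop under the fixed gain $K$ changes at rate $XF-AX$. The noise covariance changes at rate $XW-WX$, and the optimal gain at rate $-KX$. We call $\theta$ **rigid** if

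$$X\in\mathfrak g,\quad XF=AX,\quad XW=WX\qquad\Longrightarrow\qquad KX=0 .$$

Optimality of $K$ forces rigidity, with no genericity assumption beyond invertibility.

**Proposition 1.** *If $A$ is invertible, every skew-symmetric $X$ with $XF=AX$ satisfies $KX=0$ and $XB=0$. In particular, $\theta$ is rigid for every $W$ and every $L$.*

**Theorem 3 (Infinite data).** *Let $N=\infty$ and assume the hypotheses of Theorem 1.*

*(a) If $\theta$ is rigid, in particular if $A$ is invertible, Algorithm 1 achieves regret $O(\log T)$ with a penalty determined by the data.*

*(b) If $\theta$ is not rigid, every learner has regret $\Omega(\sqrt T)$ on some system that is consistent with the data and stabilized by $K_0$.*

Both results are proved in Appendix D. Case (b) does occur. Take $d=m=4$, $L=0$, $B=R=W=I$, and

$$A=\begin{pmatrix}0&0\\I_2&0\end{pmatrix},\qquad X=\begin{pmatrix}J&0\\0&2J\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

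Then $P=\operatorname{diag}(\tfrac32I_2,I_2)$, $K=-A/2$ and $F=A/2$, so $XF=AX$ while $KX\ne0$. Under optimal play the first two coordinates are drawn afresh at each step, as in a contextual bandit.

### 5.1 Finite Data

We treat general behavior policies and, separately, linear ones. *Linear data* are $N$ consecutive recorded steps of one trajectory on which $(x_t,u_t)$ is a centered stationary Gaussian process with absolutely summable autocovariances. This covers every internally stabilizing finite-dimensional linear controller driven by Gaussian noise, including controllers with unknown memory.

**Assumption 2 (Rank).** For a known $k$, the vector $\zeta_t=(x_s^{\rm o},u_s)_{t-k\le s\le t}$ satisfies

$$\operatorname{rank}\ \mathbb E\left[\begin{pmatrix}x_t\\u_t\end{pmatrix}\zeta_t^\top\right]=d+m.$$

Although this condition involves the hidden state, it can be checked from the law of the data (Appendix E). It typically holds even when $L=0$. Call a policy *static* if $u_t=K_bx_t+\xi_t$, with $A+BK_b$ stable and independent $\xi_t\sim\mathcal N(0,\nu I)$, $\nu>0$.

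**Proposition 2.** *Let $(A,B)$ be controllable and the policy static. Suppose no eigenvalue of $A+BK_b$ is the reciprocal of an eigenvalue of $A$. Then Assumption 2 holds with $k=d$ for all but finitely many $\nu$.*

**Theorem 4 (Finite data).**

*(a) For linear data satisfying Assumption 2, and invertible $A$, there is a learner with*

$$\mathrm{Regret}(T)=O\big(\log T+\min\{\sqrt T,\;T/N\}\big).$$

*(b) Suppose $W$ has distinct eigenvalues and $B^\top v\ne0$ for each eigenvector $v$ of $W$. There is a learner that, given $N$ episodes from any policy satisfying Assumption 1, has*

$$\mathrm{Regret}(T)=O\big(\log T+\min\{\sqrt T,\;TN^{-2/(d-L+2)}\}\big).$$

The hypothesis of (b) holds for almost every system. In both parts the learner is Algorithm 1, or its data-free variant when $N$ is small. The penalties are constructed in Appendix E.

## 6 Lower Bounds

**Theorem 5.** *Fix $\theta$ and a neighborhood $\mathcal U$ of it. For every learner, the largest regret over $\mathcal U$ is at least:*

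*(a) $c\log T-C$, if $d-L\ge2$ and one of the last $d-L$ columns of $K$ is nonzero;*

*(b) $c\sqrt T-C$, if $\theta$ is not rigid;*

*(c) $c\min\{\sqrt T,T/N\}-C$, if $F\ne0$ and the data are linear data from a static policy.*

*Parts (a) and (b) hold for every $N\le\infty$, and use only rotations of $(\theta,\pi_b)$ by $\mathcal G$. Part (c) holds even if the policy is known and the data contain the full states.*

**Corollary 1.** *Let $A$ be invertible and $(A,B)$ controllable. Let the data be linear data from a static policy satisfying Assumption 2, and assume the condition of Theorem 5(a). Over any sufficiently small fixed neighborhood of $(\theta,K_b)$, the minimax regret for large $T$ and all $N\ge1$ is*

$$\Theta\big(\log T+\min\{\sqrt T,\;T/N\}\big).$$

The proofs are in Appendix F.

## 7 Related Work

Our setting, with hidden variables offline and full observation online, is that of Tennenholtz et al. (2021). Other uses of confounded sequential data rely on causal bounds (Zhang and Bareinboim, 2019), proxies (Tennenholtz, Mannor and Shalit, 2020), or adjustment formulas (Wang, Yang and Wang, 2021). The use of extreme events to remove selection bias is known in econometrics as identification at infinity (Chamberlain, 1986; Heckman, 1990). Theorem 1 iterates a limit of this kind through the dynamics.

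Logarithmic or polylogarithmic LQR regret is known when $B$ is given, or when $A$ is given and $K$ has full row rank (Cassel, Cohen and Koren, 2020). It is also known under structural side information (Faradonbeh, Tewari and Michailidis, 2020), and up to a misspecification term for an approximately known dynamics basis (Lee, Rantzer and Matni, 2024). Liu (2026) shows that a controller identifiability condition separates the logarithmic and square-root regimes for structured families.

Condition (2) and rigidity are conditions of that type, and Theorem 2 adapts those arguments. Theorem 5 uses the perturbation of Simchowitz and Foster (2020) and the van Trees method as applied to LQR by Ziemann and Sandberg (2025). Our contribution is to show that confounded data with no states supply the required side information.

Tian, Zhang, Tedrake and Sra (2022) recover a latent linear model up to rotation by factoring a quadratic regression of costs. Their data contain observations and use independent Gaussian actions, so they are unconfounded. Theorem 4(a) combines their factorization idea with classical instrumental variables (Söderström and Stoica, 1983).

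## 8 Discussion and Future Work

**Rates for general policies.** Theorem 1 conditions on rare events and gives no rate. Theorem 4(b) gives a polynomial rate for almost every system, but excludes isotropic noise when $d>1$. We do not know whether its exponent is optimal.

**Assumptions and computation.** We use Gaussian process noise and exactly recorded costs. The constants depend on the instance, and we do not track their growth with $d$. Algorithm 1 solves $O(\log T)$ nonconvex problems whose dimension does not depend on $T$ or $N$.

**Future Work.** The main remaining question is whether polynomially many episodes suffice under isotropic noise and a general behavior policy.

## Appendix A: Overview

Appendix B proves identification, and Appendix C analyzes the algorithm. Appendices D and E construct sufficient penalties from infinite and finite data. Appendix F proves the lower bounds. Appendix G contains a standard least squares estimate.

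We use one identity repeatedly. Completing the square with (1) and telescoping gives, for any learner with finite second moments,

$$\mathbb E\sum_{t<n}c_t-n\operatorname{tr}(PW)=\sum_{t<n}\mathbb E|u_t-Kx_t|_H^2-\mathbb E|x_n|_P^2.\tag{3}$$

## Appendix B: Proof of Theorem 1

For $O\in\mathcal G$, the process $(Ox_t,u_t)$ is an episode of $O\cdot\theta$. Its policy satisfies Assumption 1, and its record is unchanged. This proves the "if" direction.

Conversely, let $\mathbb P$ and $\mathbb P'$ be episode laws of $\theta$ and $\theta'$ that satisfy Assumption 1 and agree on the record. An event is *visible at time $t$* if it is determined by $(x_s^{\rm o},q_s)_{s\le t}$ and $(u_s)_{s<t}$. Visible events have the same probability under both laws.

Call $(x,x')\in\mathbb R^d\times\mathbb R^d$ *linked at time $t$* if, for every $\delta>0$, there is an event $E$ of positive probability, visible at time $t$, with

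$$\mathbb P(|x_t-x|>\delta\mid E)\le\delta,\qquad \mathbb P'(|x_t-x'|>\delta\mid E)\le\delta .$$

The pair $(0,0)$ is linked at time 1, because $E=\{q_1\le\delta^2\}$ has positive probability.

**Lemma 1.** *Let $(x,x')$ be linked at time $t\le d+1$. Fix $u\in\mathbb R^m$, and put $\mu=Ax+Bu$ and $\mu'=A'x'+B'u$. There are events $E_n$ of positive probability, visible at time $t+1$, such that the law of $x_{t+1}$ given $E_n$ converges in total variation to $\mathcal N(\mu,W)$ under $\mathbb P$ and to $\mathcal N(\mu',W')$ under $\mathbb P'$.*

*Proof.* Let $\mathcal O$ be the open ball of radius $1/n$ around $u$. Let $\beta\le1$ be an overlap constant for both policies, for this set and $r=|x|+|x'|+1$. Take a linking event $E$ with $\delta=\beta/(2n)$, and set $E_n=E\cap\{u_t\in\mathcal O\}$. Then $\mathbb P(E_n\mid E)\ge\beta(1-\delta)\ge\beta/2$, so

$$\mathbb P(|x_t-x|>\delta\mid E_n)\le2\delta/\beta=1/n .$$

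The noise $w_t$ is independent of $(x_{0:t},u_{0:t})$, which determines $E_n$. Given $E_n$, the state $x_{t+1}$ is therefore a mixture of Gaussians with covariance $W$ whose means converge in probability to $\mu$. This gives convergence in total variation. The same argument applies to $\mathbb P'$. ∎

Let $\Pi_\sigma$ and $\Pi'_\sigma$ be the spectral projections of $W$ and $W'$ for the eigenvalue $\sigma$.

**Lemma 2.** *The matrices $W$ and $W'$ have the same eigenvalues with the same multiplicities. In the setting of Lemma 1, $\mu^{\rm o}=\mu'^{\rm o}$ and $|\Pi_\sigma\mu|=|\Pi'_\sigma\mu'|$ for every $\sigma$.*

*Proof.* The two conditional laws of $(x_{t+1}^{\rm o},q_{t+1})$ given $E_n$ agree. Hence $(\xi^{\rm o},|\xi|^2)$ has the same law for $\xi\sim\mathcal N(\mu,W)$ as for $\xi\sim\mathcal N(\mu',W')$. In particular $\mu^{\rm o}=\mu'^{\rm o}$. For $\lambda>0$ and $\xi\sim\mathcal N(\mu,W)$,

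$$\mathbb Ee^{-\lambda|\xi|^2/2}=\det(I+\lambda W)^{-1/2}\exp\Big(-\frac\lambda2\sum_\sigma\frac{|\Pi_\sigma\mu|^2}{1+\lambda\sigma}\Big).$$

The case $x=x'=0$, $u=0$ gives $\det(I+\lambda W)=\det(I+\lambda W')$ for all $\lambda>0$, so the spectra agree. The last claim follows from linear independence of the functions $\lambda\mapsto(1+\lambda\sigma)^{-1}$. ∎

**Lemma 3.** *Suppose $(sx,sx')$ is linked at time $t\le d+1$ for every $s>0$. Then, for every $u$, the pair $(W^{-1}\mu,W'^{-1}\mu')$ is linked at time $t+1$.*

*Proof.* Put $v=W^{-1}\mu$ and $v'=W'^{-1}\mu'$. By Lemma 2, $|v|=|v'|=:r$. If $r=0$, use the event $\{q_{t+1}\le\delta^2\}$.

Otherwise, condition $\mathcal N(s\mu,W)$ on the ball $\{|\xi|\le r\}$. The resulting density on the ball is proportional to

$$\exp\big(s\,v^\top\xi-\tfrac12\xi^\top W^{-1}\xi\big).$$

The quadratic term is bounded, and $v^\top\xi$ has the unique maximizer $\xi=v$ on the ball. So this law concentrates at $v$ as $s\to\infty$. Likewise $\mathcal N(s\mu',W')$, conditioned on the same ball, concentrates at $v'$.

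Given $\delta$, fix $s$ so that each of these laws puts mass at most $\delta/2$ farther than $\delta$ from its limit. Apply Lemma 1 to $(sx,sx')$ and the action $su$. The ball has positive Gaussian measure, so convergence in total variation survives conditioning on it. For large $n$, the event $E_n\cap\{q_{t+1}\le r^2\}$ is the required linking event. ∎

**Completing the proof.** Put $\Lambda=AW^{-1}$ and $\Lambda'=A'W'^{-1}$. For $0\le k\le d$ and all $a_0,\dots,a_{k-1}\in\mathbb R^m$, the pair

$$\Big(W^{-1}\sum_{i<k}\Lambda^iBa_i,\ \ W'^{-1}\sum_{i<k}\Lambda'^iB'a_i\Big)$$

is linked at time $k+1$. This follows by induction from Lemma 3, since for each $k$ these pairs are closed under scaling.

Let $\mathcal C=[B,\Lambda B,\dots,\Lambda^dB]$, and define $\mathcal C'$ likewise. Lemma 2 at time $d+1$ shows that $\mathcal C$ and $\mathcal C'$ have the same first $L$ rows, and that

$$|\Pi_\sigma\mathcal Ca|=|\Pi'_\sigma\mathcal C'a|\qquad\text{for all }a\text{ and }\sigma .$$

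So $\Pi_\sigma\mathcal Ca\mapsto\Pi'_\sigma\mathcal C'a$ is a well-defined linear isometry. Since $\mathcal C$ has full row rank and the multiplicities agree, it maps the eigenspace of $W$ onto that of $W'$. The direct sum of these isometries is an orthogonal $O$ with $W'=OWO^\top$ and $\mathcal C'=O\mathcal C$.

Thus $B'=OB$, and $\Lambda'O\Lambda^iB=O\Lambda^{i+1}B$ for $i<d$. Controllability gives $\Lambda'O=O\Lambda$, so $A'=\Lambda'W'=OAO^\top$. Finally, $O\mathcal C$ and $\mathcal C$ share their first $L$ rows. Hence the first $L$ rows of $O$ are $(I_L,0)$, and $O\in\mathcal G$. ∎

## Appendix C: Proof of Theorem 2

**The good event.** By (1), $F$ is a strict contraction in $|\cdot|_P$. Take $\alpha_0$ large enough that $2\rho\le\rho_0$, $2\kappa\rho\le1/3$, and every $\theta'$ within $2\rho$ of $\theta$ has these properties:

- $K(\theta')$ is defined and $\|K(\theta')-K\|\le1$;
- $A+BK(\theta')$ contracts $|\cdot|_P$ by a fixed factor $\gamma<1$.

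During Step 1, $z_t=(x_t,u_t)$ is a stable autoregression with matrix $\binom{I}{K_0}(A\ \ B)$ and nondegenerate Gaussian noise $(w_t,K_0w_t+\xi_{t+1})$. Also $\mathbb P(|z_0|^2>n_0)\le Ce^{-n_0/C}$. By Lemma 6, the event $\mathcal E=\{\|\theta_1-\theta\|\le\rho\}$ satisfies

$$\mathbb P(\mathcal E^c)\le Ce^{-n_0\rho^2/C}\le CT^{-10}$$

for large $\alpha_0$. On $\mathcal E$, the ball $\mathcal B$ contains $\theta$ and lies within $2\rho$ of it.

We first analyze the process on $\mathcal E$ with the safeguard removed. During Step 3,

$$|x_{t+1}|_P\le\gamma|x_t|_P+|w_t|_P.\tag{4}$$

Hence $\mathbb E[1_{\mathcal E}|x_t|^p]\le C_p$ for all $t$ and every fixed $p$.

**Convergence of the gains.** Put $e_j=\|K_j-K\|$ and $\eta_j=\|\hat F_j-A-BK_j\|+\|\hat W_j-W\|$. Lemma 6, applied conditionally at the start of epoch $j$, gives $\mathbb E[1_{\mathcal E}(\eta_j^2\wedge1)]\le C2^{-j}$.

The objective in Step 3 is at most $\eta_j+\varepsilon$ at $\theta$. Its minimizer $\theta'=\theta_{j+1}$ therefore satisfies

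$$\|(A'-A)+(B'-B)K_j\|+\|W'-W\|+\ell(\theta')\le2\eta_j+2\varepsilon .$$

Replacing $K_j$ by $K$ changes the first term by at most $2\rho e_j$. By (2) and $e_{j+1}\le1$,

$$e_{j+1}\le e_j/3+2\kappa(\eta_j\wedge1)+2\kappa(\varepsilon\wedge1).$$

Write $\bar\varepsilon^2=\mathbb E[\varepsilon^2\wedge1]$. Taking $L^2$ norms on $\mathcal E$ and iterating yields $\mathbb E[1_{\mathcal E}e_j^2]\le C(2^{-j}+\bar\varepsilon^2)$.

**Summing the epochs.** Let epoch $j$ start at time $t_j$. By (4), the conditional expectation of $\sum|x_t|^2$ over the epoch is at most $C(2^j+|x_{t_j}|^2)$. The error $e_j\le1$ is fixed at time $t_j$, so

$$\mathbb E\Big[1_{\mathcal E}\sum_{t\in\text{epoch }j}|u_t-Kx_t|^2\Big]\le C\big(1+2^j\,\mathbb E[1_{\mathcal E}e_j^2]\big)\le C(1+2^j\bar\varepsilon^2).$$

There are $O(\log T)$ epochs, whose nominal lengths sum to $O(T)$. Step 1 contributes at most $Cn_0$. The total is at most $C(\alpha\log T+T\bar\varepsilon^2)$.

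**The safeguard.** For large $T$, the actual process equals the one just analyzed unless $\mathcal E$ fails or some $|x_t|$ exceeds $T$. By Markov's inequality with $p=11$, this exceptional event has probability at most $CT^{-10}$.

In the actual process, $u_t-K_0x_t$ is standard Gaussian in Step 1 and bounded by $CT^2$ afterwards. Since $A+BK_0$ is stable, $x_t$ and $u_t$ have $L^4$ norms at most $CT^2$. So $\sum_{t<T}|u_t-Kx_t|^2$ has $L^2$ norm at most $CT^5$. By Cauchy–Schwarz the exceptional event contributes $O(1)$. This also covers bounded $T$, and (3) gives the claim.

For the data-free variant, define $\mathcal E$ with a small fixed $\rho$. Lemma 6 gives $\mathbb P(\mathcal E^c)\le CT^{-10}$ and $\mathbb E[1_{\mathcal E}e_j^2]\le C/n_0$. The last two steps then give regret $O(n_0+\log T+T/n_0)=O(\sqrt T)$. ∎

## Appendix D: Rigidity and the Proof of Theorem 3

For orthogonal $O$, a change of coordinates gives $P(O\cdot\theta)=OPO^\top$ and $K(O\cdot\theta)=KO^\top$. We also use the following known derivative formula (Simchowitz and Foster, 2020).

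**Lemma 4.** *If a smooth curve through $\theta$ has $\dot A+\dot BK=0$ at $\theta$, then $\dot P=0$ and $H\dot K=-\dot B^\top PF$ there.*

*Proof.* We have $\dot F=B\dot K$. Differentiate the first equation of (1). The terms containing $\dot K$ cancel by the second equation, leaving $\dot P=F^\top\dot PF$. Stability of $F$ gives $\dot P=0$. Differentiating the second equation now gives the formula for $\dot K$. ∎

**Proof of Proposition 1.** Along $e^{sX}\cdot\theta$ we have $\dot A+\dot BK=XF-AX=0$. Lemma 4 gives $XP-PX=\dot P=0$.

Let $\Gamma=(I+BR^{-1}B^\top P)^{-1}$. By (1), $F=\Gamma A$. Since $A$ is invertible, the equation $XF=AX$ reads $X\Gamma=AXA^{-1}$. Therefore

$$\operatorname{tr}(X\Gamma X\Gamma)=\operatorname{tr}(X^2).$$

The matrix

$$S=P^{1/2}\Gamma P^{-1/2}=(I+P^{1/2}BR^{-1}B^\top P^{1/2})^{-1}$$

is symmetric, with eigenvalues $s_i\in(0,1]$. Since $X$ commutes with $P^{1/2}$, we get $\operatorname{tr}(XSXS)=\operatorname{tr}(X^2)$. In an orthonormal eigenbasis of $S$, skew-symmetry turns this into

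$$\sum_{i,j}X_{ij}^2(1-s_is_j)=0 .$$

So $X_{ij}=0$ unless $s_i=s_j=1$. Hence $SX=XS=X$, and thus $\Gamma X=X\Gamma=X$.

These identities say that $BR^{-1}B^\top PX=0$ and $XBR^{-1}B^\top=0$. As $R\succ0$, they give $B^\top PX=0$ and $XB=0$. Finally,

$$KX=-H^{-1}B^\top PAX=-H^{-1}B^\top PXF=0.\qquad∎$$

**Lemma 5.** *If $\theta$ is rigid, then $\ell(\theta')=\min_{O\in\mathcal G}\|\theta'-O\cdot\theta\|$ is sufficient.*

*Proof.* Define

$$\Phi(O)=(OAO^\top+OBK-F,\ \ OWO^\top-W).$$

Its derivative at $I$ is $\mathcal LX=(XF-AX,\,XW-WX)$, for $X\in\mathfrak g$. We first show that

$$\|KO^\top-K\|\le C\|\Phi(O)\|\qquad\text{for }O\in\mathcal G\text{ near }I.\tag{5}$$

By the inverse function theorem, such an $O$ equals $e^Ze^Y$ for small $Z\in\ker\mathcal L$ and $Y\in\mathfrak g\cap(\ker\mathcal L)^\perp$. Rigidity gives $KZ=0$, and so $ZF=AZ=FZ$. Thus $U=e^Z$ commutes with $F$ and $W$, and $KU=K$. It follows that $\Phi(Ue^Y)=U\Phi(e^Y)U^\top$ componentwise. Therefore

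$$\|\Phi(O)\|=\|\Phi(e^Y)\|\ge\|\mathcal LY\|-C\|Y\|^2\ge c\|Y\|.$$

Also $\|KO^\top-K\|=\|Ke^{-Y}-K\|\le C\|Y\|$. This proves (5).

Now let $\|\theta'-\theta\|\le\rho_0$, and let $O$ attain $\ell(\theta')$, so that $\|O\cdot\theta-\theta\|\le2\rho_0$. For small $\rho_0$ we may take $O$ near $I$. Indeed, if $O_n\cdot\theta\to\theta$, a subsequence of $O_n$ converges to some $O_\infty$ fixing $\theta$. Along it, $O_nO_\infty^\top\to I$, and $O_nO_\infty^\top\cdot\theta=O_n\cdot\theta$.

Smoothness of $K(\cdot)$ gives $\|K(\theta')-KO^\top\|\le C\ell(\theta')$. The triangle inequality gives

$$\|\Phi(O)\|\le\|A'+B'K-F\|+\|W'-W\|+C\ell(\theta').$$

Together with (5), these prove (2). ∎

**Proof of Theorem 3.** By Theorem 1, the set of systems consistent with the law of the data is $\mathcal G\cdot\theta$. The learner uses the distance to this set as its penalty. If $\theta$ is rigid, Lemma 5 and Theorem 2 with $\varepsilon=0$ give (a). Part (b) is Theorem 5(b). ∎

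## Appendix E: Finite Data

### E.1 Proof of Theorem 4(a)

Let $z_t=(x_s^{\rm o},u_s)_{t-k-1\le s\le t}$ and $Z=\mathbb E[x_tz_t^\top]$. The matrices $Z_0=\mathbb E[x_t\zeta_t^\top]$ and $Z_1=\mathbb E[x_t\zeta_{t-1}^\top]$ are column submatrices of $Z$. Put $Y=\mathbb E[u_t\zeta_t^\top]$. Then

$$\tfrac12\operatorname{Cov}(q_t,z_tz_t^\top)=Z^\top Z,\qquad Z_1=\mathbb E[x_{t+1}\zeta_t^\top]=(A\ \ B)\binom{Z_0}{Y}.\tag{6}$$

The first identity is the Gaussian fourth-moment formula. The second uses stationarity and the independence of $w_t$ and $\zeta_t$. Assumption 2 says that $Z_0^\top Z_0+Y^\top Y$ has rank $d+m$, and by (6) this matrix is determined by the law of the data.

Estimate $Z^\top Z$ and $Y$ by the corresponding sample moments, and let $\omega$ be the total error. By Isserlis' formula, any fixed polynomial of a finite window of the process has absolutely summable autocovariances. Each sample average therefore has variance $O(1/N)$, and $\mathbb E[\omega^2\wedge1]\le C/N$.

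Choose a matrix $\hat Z$ with $d$ rows whose Gram matrix is closest to the estimate of $Z^\top Z$. Then $\|\hat Z^\top\hat Z-Z^\top Z\|\le2\omega$. Let $\hat Z_0,\hat Z_1$ be its corresponding submatrices, and set

$$(\hat A\ \ \hat B)=\hat Z_1\binom{\hat Z_0}{\hat Y}^{\dagger}.$$

Suppose $\omega$ is below a small constant. Since $Z$ has full row rank, $V=\hat ZZ^\dagger$ satisfies $V^\top V=I+O(\omega)$ and $V^\top\hat Z=Z+O(\omega)$. The orthogonal polar factor $U$ of $V$ thus satisfies $\hat Z=UZ+O(\omega)$. By (6),

$$UZ_1=(UAU^\top\ \ UB)\binom{UZ_0}{Y}.$$

The last factor has full row rank, and its singular values do not depend on $U$. Hence $\|(\hat A,\hat B)-U\cdot(A,B)\|\le C\omega$.

Let $\ell(\theta')$ be the distance from $(A',B')$ to the orbit of $(A,B)$ under all rotations of $\mathbb R^d$. Define $\hat\ell$ in the same way from $(\hat A,\hat B)$. Rotations act isometrically, so $\mathbb E[\varepsilon^2\wedge1]\le C/N$.

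The gain $K$ does not depend on $W$. Proposition 1 and Lemma 5, applied to $(A,B,I)$ with $L=0$, therefore show that $\ell$ is sufficient. Apply Theorem 2, using the data-free variant if $N<\sqrt T$. ∎

### E.2 Proof of Proposition 2

Let $F_b=A+BK_b$ and $G=\mathbb E[x_{t+1}u_t^\top]$. For $j\ge1$,

$$\mathbb E[x_tu_{t-j}^\top]=F_b^{j-1}G,\qquad \mathbb E[\xi_tu_{t-j}^\top]=0,\qquad \mathbb E[\xi_tu_t^\top]=\nu I .$$

The vector $(x_t,\xi_t)$ is an invertible linear function of $(x_t,u_t)$. It therefore suffices that $(F_b,G)$ be controllable.

The matrix $G$ is affine in $\nu$, with slope $G_1=F_b\Sigma K_b^\top+B$. Here $\Sigma=F_b\Sigma F_b^\top+BB^\top$, and $\Sigma\succ0$ by controllability.

Suppose a nonzero complex $v$ satisfies $v^\top F_b=\lambda v^\top$ and $v^\top G_1=0$. Then $v^\top B=-\lambda v^\top\Sigma K_b^\top$, so

$$v^\top\Sigma=\lambda v^\top\Sigma F_b^\top+v^\top BB^\top=\lambda v^\top\Sigma A^\top .$$

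Thus $\lambda\ne0$ and $1/\lambda$ is an eigenvalue of $A$, contrary to the hypothesis. By the Hautus test, $(F_b,G_1)$ is controllable. Some $d\times d$ minor of $[G,\dots,F_b^{d-1}G]$ is therefore a nonzero polynomial in $\nu$. ∎

### E.3 Proof of Theorem 4(b)

Define $M_k=B^\top W^{k-1}B$ and

$$\ell(\theta')=\sum_{k=1}^d\|B'^\top W'^{k-1}B'-M_k\|.$$

**The penalty is sufficient.** Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $W$. Put $b_i=B^\top v_i$ and $b_i'=B'^\top v_i$. Each $v_iv_i^\top$ is a polynomial in $W$ of degree less than $d$. So, for $\theta'$ near $\theta$,

$$\|b_i'b_i'^\top-b_ib_i^\top\|\le C\big(\ell(\theta')+\|W'-W\|\big).$$

The map $b\mapsto bb^\top$ has injective derivative at $b_i\ne0$, so the same bound holds for $\|B'-B\|$. Also $\|A'-A\|\le\|A'+B'K-F\|+C\|B'-B\|$. Smoothness of $K(\cdot)$ now gives (2).

**Reduction to regression.** Let $\phi(x^{\rm o},u)$ be the vector of monomials of degree at most $2d$. For $k\le d$, define $\beta_k$ by

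$$\mathbb E\Big|A\binom{x^{\rm o}}{0}+Bu+w\Big|^{2k}=\beta_k^\top\phi(x^{\rm o},u),\qquad w\sim\mathcal N(0,W).$$

The $k$th cumulant of $|Bu+w|^2$ is

$$2^{k-1}(k-1)!\,\big(\operatorname{tr}W^k+k\,u^\top M_ku\big).$$

Cumulants are polynomials in moments. Evaluate this expression at $u=0$, at the standard basis vectors, and at their pairwise sums. This expresses each $M_k$ as a known polynomial in $(\beta_1,\dots,\beta_d)$.

**The regression.** Put $h=d-L$ and $\delta=N^{-1/(h+2)}$. For each episode, let $\chi$ be the indicator of

$$\{|x_1^{\rm h}|\le\delta,\ |x_1^{\rm o}|\le1,\ |u_1|\le1\}.$$

It is observable because $|x_1^{\rm h}|^2=q_1-|x_1^{\rm o}|^2$. Regress $q_2^k$ on $\phi=\phi(x_1^{\rm o},u_1)$ over the episodes with $\chi=1$, obtaining $\hat\beta_k$.

The law of $x_1$ is a mixture of Gaussians with covariance $W$. Its density is bounded above, and bounded away from zero on compact sets. Thus $\mathbb E\chi\le C\delta^h$.

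Next choose finitely many points in the open unit ball of $\mathbb R^m$ such that no nonzero polynomial of degree at most $2d$ vanishes at all of them. Small disjoint open balls $\mathcal O_i$ around these points satisfy $\sum_i\inf_{\mathcal O_i}f^2\ge c\|f\|^2$ for all such polynomials $f$, where $\|f\|$ is the coefficient norm. Apply Assumption 1 to each $\mathcal O_i$ and integrate over $x_1$. This gives

$$\mathbb E[\chi\phi\phi^\top]\succeq c\delta^hI .$$

The entries of $\sum\chi\phi\phi^\top$, summed over episodes, have variance at most $CN\delta^h$. By Chebyshev's inequality, its smallest eigenvalue is at least $cN\delta^h$ except with probability $C/(N\delta^h)$.

On $\{\chi=1\}$, the residual $q_2^k-\beta_k^\top\phi$ has conditional mean $O(\delta)$ and bounded conditional second moment, given $(x_1,u_1)$. Hence

$$\mathbb E\Big|\sum\chi\,\phi\,(q_2^k-\beta_k^\top\phi)\Big|^2\le C(N^2\delta^{2h+2}+N\delta^h).$$

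It follows that

$$\mathbb E\big[|\hat\beta_k-\beta_k|^2\wedge1\big]\le C\Big(\delta^2+\frac1{N\delta^h}\Big)\le CN^{-2/(h+2)}.$$

Plug the $\hat\beta_k$ into the polynomials above to obtain $\hat M_k$, and define $\hat\ell$ with $\hat M_k$ in place of $M_k$. Polynomials are locally Lipschitz, so $\mathbb E[\varepsilon^2\wedge1]\le CN^{-2/(h+2)}$. Apply Theorem 2, using the data-free variant if $N^{2/(h+2)}<\sqrt T$. ∎

## Appendix F: Proofs of the Lower Bounds

### F.1 From Regret to Action Errors

Assume the regret is finite. Let $D_n=\sum_{t<n}\mathbb E|u_t-Kx_t|^2$ and $\tau=\lfloor T/2\rfloor$. Since $x_{t+1}=Fx_t+B(u_t-Kx_t)+w_t$ and $F$ is stable,

$$\mathbb E|x_n|^2\le C(1+D_n),\qquad\sum_{t\le n}\mathbb E|x_t|^2\le C(n+D_n).\tag{7}$$

Let $P_0=0,P_1,\dots$ be the Riccati iterates. The least expected cost of $n$ steps from $x$ is $|x|_{P_n}^2+\sum_{i<n}\operatorname{tr}(P_iW)$. If $P_i\succeq aP$ with $a\in[0,1]$, the Bellman recursion gives $P_{i+1}\succeq(1-a)I+aP$. By induction, $P_i\succeq(1-\gamma^i)P$ for $i\ge1$, where $\gamma=1-1/\lambda_{\max}(P)$.

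Use (3) for the first $\tau$ steps and this bound for the remaining steps. For large $T$,

$$\mathrm{Regret}(T)\ge cD_\tau-C\gamma^{T-\tau}(1+D_\tau)-C\ge cD_\tau/2-C.\tag{8}$$

The constants are uniform near $\theta$.

### F.2 An Information Inequality

Let $\theta_s=(A_s,B_s,W_s)$ be a smooth curve through $\theta$ at $s=0$. Write $K(s)=K(\theta_s)$, and assume $\dot K(0)\ne0$. Draw $s$ from the density $r^{-1}\cos^2(\pi s/2r)$ on $[-r,r]$, where $r\le r_0$ and $r_0$ is a small constant. From now on, expectations include $s$, and $D_n=\sum_{t<n}\mathbb E|u_t-K(s)x_t|^2$.

By (8), it suffices to bound $D_\tau$ from below. We may assume $D_\tau\le\sqrt T$, since otherwise all three claims hold.

Fix an integer $n$ with $\sqrt T\le n\le\tau/2$. By (7), $\sum_{t<2n}\mathbb E(|x_t|^2+|u_t|^2)\le Cn$.

Let $S$ be the derivative in $s$ of the joint log density of $s$, the data, and the online history up to $x_{2n}$. The learner's action kernels do not depend on $s$. The successive score terms are martingale differences, so

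$$\mathcal I_n:=\mathbb ES^2=\frac{\pi^2}{r^2}+\mathcal I_{\rm data}+\sum_{t<2n}\mathbb E\Big[|\dot A_sx_t+\dot B_su_t|^2_{W_s^{-1}}+\tfrac12\operatorname{tr}\big((W_s^{-1}\dot W_s)^2\big)\Big].\tag{9}$$

Here $\mathcal I_{\rm data}$ is the average Fisher information of the offline data.

Let $g(x)$ be the unit vector along $\dot K(0)x$, or zero if that vector vanishes. Put

$$\psi=\sum_{t=n}^{2n-1}g(x_t)^\top\big(u_t-K(s)x_t\big).$$

The prior vanishes at $\pm r$, so integration by parts in $s$ gives

$$\mathbb E[\psi S]=\sum_{t=n}^{2n-1}\mathbb E\big[g(x_t)^\top\dot K(s)x_t\big]\ge\sum_{t=n}^{2n-1}\big(\mathbb E|\dot K(0)x_t|-Cr\,\mathbb E|x_t|\big)\ge cn .$$

For the last step, $x_t$ is conditionally Gaussian with covariance $W_s$, so $\mathbb E|\dot K(0)x_t|\ge c$. Also $\sum_t\mathbb E|x_t|\le Cn$, and $r_0$ is small.

Since $\mathbb E\psi^2\le n(D_{2n}-D_n)$, Cauchy–Schwarz yields

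$$D_{2n}-D_n\ge cn/\mathcal I_n.\tag{10}$$

### F.3 Proof of Theorem 5

**(a)** Choose orthonormal vectors $v,v'$ supported on the hidden coordinates with $Kv\ne0$. Then $X=vv'^\top-v'v^\top$ lies in $\mathfrak g$, and $KX\ne0$.

Take $\theta_s=e^{sX}\cdot\theta$, and rotate the behavior policy and its initial law accordingly. The law of the data does not depend on $s$, so $\mathcal I_{\rm data}=0$, even for $N=\infty$. With $r=r_0$, (9) gives $\mathcal I_n\le Cn$. By (10), each dyadic block between $\sqrt T$ and $\tau$ contributes at least $c$. Hence $D_\tau\ge c\log T-C$.

**(b) and (c)** Suppose a curve has constant $W_s$, $\dot A_0+\dot B_0K=0$, and $\dot K(0)\ne0$. Then

$$|\dot A_sx+\dot B_su|\le Cr|x|+C|u-K(s)x|.$$

Take $r=T^{-1/4}$ and $n=\lfloor\tau/2\rfloor$. By (9),

$$\mathcal I_n\le C(r^{-2}+\mathcal I_{\rm data}+r^2T+D_\tau)\le C(\sqrt T+\mathcal I_{\rm data}).$$

So (10) gives $D_\tau\ge cT/(\sqrt T+\mathcal I_{\rm data})$.

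For (b), take $\theta_s=e^{sX}\cdot\theta$ with $X$ violating rigidity. This curve has the three required properties, and $\mathcal I_{\rm data}=0$ as in (a).

For (c), take $\theta_s=(A-s\Delta K,\,B+s\Delta,\,W)$ with $\Delta^\top PF\ne0$, and keep the policy fixed. Lemma 4 gives $\dot K(0)\ne0$. The stationary initial law and each transition of the fully observed data have bounded Fisher information, so $\mathcal I_{\rm data}\le CN$. ∎

### F.4 Proof of Corollary 1

The matrix $F=\Gamma A$ is invertible, so Theorem 5(a) and (c) give the lower bound. For the upper bound, we check that the constants of Theorem 4(a) are locally uniform.

If $X$ is skew-symmetric and $XF=AX$, Proposition 1 gives $XF^iB=A^iXB=0$ for all $i$. Controllability forces $X=0$. The map $X\mapsto XF-AX$ is therefore injective on skew-symmetric matrices, and its smallest singular value stays bounded below near $\theta$. So (5) holds uniformly.

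A rotation $O$ multiplies the controllability matrix of $(A,B)$ on the left by $O$. Hence, if $O\cdot(A,B)$ is close to $(A,B)$, then $O$ is close to $I$, again uniformly. Thus $\kappa$ and $\rho_0$ are locally uniform.

The remaining constants depend on norms, stability margins, $\lambda_{\min}(W)$, and the smallest singular value in Assumption 2. All of these are locally controlled. ∎

## Appendix G: A Least Squares Estimate

**Lemma 6.** *Let $z_{t+1}=Mz_t+\epsilon_t$ with independent $\epsilon_t\sim\mathcal N(0,\Omega)$ and fixed $z_0$. Suppose $\|M^k\|\le b\gamma^k$ for all $k$, with $\gamma<1$, and $b^{-1}I\preceq\Omega\preceq bI$. Let $\hat M$ and $\hat\Omega$ be the least squares coefficient and residual covariance from $n$ transitions. Put $\eta=\|\hat M-M\|+\|\hat\Omega-\Omega\|$. If $|z_0|^2\le n$, then*

$$\mathbb P(\eta>r)\le Ce^{-nr^2/C}\qquad(0<r\le1).$$

*For every $z_0$, $\mathbb E[\eta^2\wedge1]\le C(1+|z_0|^2)/n$. The constant depends only on $b$, $\gamma$ and the dimension.*

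*Proof.* Assume $|z_0|^2\le n$. We may take $n$ large, since bounded $n$ is absorbed in $C$. Let $Z$ have rows $z_0^\top,\dots,z_{n-1}^\top$, and put $V=Z^\top Z$.

For a unit vector $v$, the Gaussian vector $Zv$ has covariance at most $CI$, and $(n-1)/b\le\mathbb E|Zv|^2\le Cn$. Gaussian concentration gives $c\sqrt n\le|Zv|\le C\sqrt n$, except with probability $Ce^{-n/C}$. Apply the upper bound to a basis, and then the lower bound to a sufficiently fine fixed net. This gives $cnI\preceq V\preceq CnI$ with a failure probability of the same form.

Let $\Psi=\sum_{t<n}\epsilon_tz_t^\top$. For every $\lambda$, the variable $\exp(\lambda\Psi_{ik}-\lambda^2\Omega_{ii}V_{kk}/2)$ has mean one. Hence

$$\mathbb P(|\Psi_{ik}|>nr,\ V_{kk}\le Cn)\le2e^{-nr^2/C}.$$

When $V$ is invertible,

$$\hat M-M=\Psi V^{-1},\qquad\hat\Omega=\frac1n\sum_{t<n}\epsilon_t\epsilon_t^\top-\frac1n\Psi V^{-1}\Psi^\top .$$

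Bernstein's inequality for $\frac1n\sum\epsilon_t\epsilon_t^\top$ completes the tail bound. Integrating it gives the moment bound, which is trivial when $|z_0|^2>n$. ∎
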